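# How much uniformity does a Tauberian theorem for games need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider zero-sum dynamic games with running cost in $[0,1]$ that satisfy the dynamic programming principle. The known Tauberian theorems for this class require the values to converge uniformly over all states. We require uniformity only over the states reachable by time $R(T)$, where $T$ is the horizon and $R$ is nondecreasing. At the initial state, each of the implications Cesàro $\Rightarrow$ Abel and Abel $\Rightarrow$ Cesàro then holds in all games if and only if $R(T)/T\to\infty$. For $R(T)=cT$, the worst-case gaps are asymptotic to $2e^{-c-2}/c$ and $1/(ec)$ as $c\to\infty$, and the first is found exactly for $c\ge15$. Under the analogous hypothesis for a power density, we find the exact worst-case gap for every other density. Finally, convergence of continuation values on the reachable states passes from one density to another in all games exactly when the essential range of the generalized failure rate of the first contains that of the second.

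**MSC:** 91A25, 49L20, 49N70, 40E05.

**Keywords:** dynamic programming principle, Tauberian theorem, reachable set, power density, zero-sum games.

## Introduction

This paper concerns the values of a dynamic game whose running cost is averaged against a density $\lambda\mu(\lambda t)$ with $\lambda\to0$. The uniform density gives Cesàro means and the exponential density gives Abel means. A Tauberian theorem transfers the convergence of values from one density to another.

Lehrer and Sorin [6] proved that, in dynamic programming, the Cesàro values converge uniformly if and only if the Abel values do, with the same limit. This was extended to control in continuous time by Oliu-Barton and Vigeral [8], to stochastic games by Ziliotto [9], and to all games obeying the dynamic programming principle by Khlopin [3]. More general weights are treated in [7, 10]. Our starting point is Khlopin's theorem [4, Theorem 1]. It states that uniform convergence is equivalent for Cesàro means, Abel means and the shifts of any one power density, and that it implies uniform convergence for the rescalings of every piecewise continuous density.

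The uniformity in these theorems cannot be dropped: pointwise limits may exist and differ [6, 8]. Those examples do not say how much uniformity is needed. A natural intermediate requirement is that the value with horizon $T$ be close to its limit only on the states reachable within a time comparable to $T$. Estimates of this kind, on balls of radius proportional to the horizon and with a constant limit, are standard in stochastic homogenization [1].

We determine how far the uniformity in [4] can be reduced in this way. The Cesàro–Abel theorem survives when the time allowed for reaching a state grows faster than the horizon, however slightly, and it fails otherwise. For linear growth the two directions behave differently: one gap decays exponentially in the growth constant and the other only like its reciprocal. The power densities cease to be equivalent to the others. For example, if the continuation values for the density $(1+t)^{-2}$ converge uniformly on the states reachable so far, the Cesàro limit can differ from theirs by $1/4$, and by no more.

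The positive results refine the method of [3, 4, 10], in which one density is assembled from short pieces of another. Here a piece may only be rescaled, not translated, and this singles out the generalized failure rate (see [5]) as the relevant invariant. The lower bounds come from four explicit games.

Section 1 fixes the setting and Section 2 states the theorems. Section 3 applies them to differential games and to one-player problems. Section 4 discusses the hypotheses and states the key proposition. Sections 5 and 6 contain the proofs.

## 1. General statement

### Dynamic system and game map

We use the framework of [4]. We are given a set of states $\Omega$, a set $\mathbb K$ of processes $z:\mathbb R_+\to\Omega$, and a running cost $g:\Omega\to[0,1]$ such that every $t\mapsto g(z(t))$ is measurable.

A *game map* $\mathbb V$ sends bounded payoffs $J:\mathbb K\to\mathbb R$ to bounded functions on $\Omega$. It is monotone and satisfies $\mathbb V[AJ+B]=A\mathbb V[J]+B$ for $A\ge0$ and $B\in\mathbb R$. Hence it is nonexpansive in the supremum norm.

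### Weights and densities

A *weight* is a nonnegative Borel function $f\in L^1(\mathbb R_+)$, and a *density* is a weight of integral one. Put
$$\bar f(t)=\int_t^\infty f,\qquad f^\lambda(t)=\lambda f(\lambda t),\qquad \mathcal V[f]=\mathbb V\Big[z\mapsto\int_0^\infty f(t)g(z(t))\,dt\Big].$$
If $\bar f(T)>0$, put $f^T_{\rm shift}=f(T+\cdot)/\bar f(T)$. The uniform, exponential and power densities are
$$\varpi_T=T^{-1}1_{[0,T]},\qquad \pi_\lambda(t)=\lambda e^{-\lambda t},\qquad \varrho_c(t)=c(1+t)^{-1-c}\quad(c>0).$$
For $u\in[0,1]$ we have $|g-u|\le\max(u,1-u)$, so
$$\big|\mathcal V[f_1]-\mathcal V[f_2]-u\big(\bar f_1(0)-\bar f_2(0)\big)\big|\le\max(u,1-u)\,\|f_1-f_2\|_{L^1}. \tag{1}$$
In particular, the values for two densities differ by at most $\frac12\|f_1-f_2\|_{L^1}$.

### Dynamic programming principle

We assume that, for every weight $f$ and every integer $k\ge1$,
$$\mathcal V[f]=\mathbb V\Big[z\mapsto\int_0^kf(t)g(z(t))\,dt+\mathcal V[f(k+\cdot)](z(k))\Big]. \tag{2}$$
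This is the discrete version of the principle in [4], so both discrete and continuous time are covered.

### Reachable sets

We also fix nonempty sets $\Omega_0,\Omega_1,\ldots\subset\Omega$ such that, for all integers $n\ge0$, $k\ge1$ and all $\omega\in\Omega_n$,
$$J_1=J_2\ \text{ on }\{z:z(k)\in\Omega_{n+k}\}\quad\Longrightarrow\quad\mathbb V[J_1](\omega)=\mathbb V[J_2](\omega). \tag{3}$$
In the main example, $\Omega_0$ consists of one initial state and $\Omega_n$ is the set of states reachable from it at time $n$. The choice $\Omega_n=\Omega$ is always allowed and gives the setting of [4].

By a *game* we mean all these data, subject to (2) and (3). Write $\|F\|_n=\sup_{\Omega_n}|F|$. If $f_1=f_2$ on $[0,k]$, then
$$\|\mathcal V[f_1]-\mathcal V[f_2]\|_n\le\|\mathcal V[f_1(k+\cdot)]-\mathcal V[f_2(k+\cdot)]\|_{n+k}. \tag{4}$$
Indeed, the two payoffs in (2) differ by at most the right-hand side when $z(k)\in\Omega_{n+k}$, and by (3) they may be made equal elsewhere.

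## 2. Main results

Let $U:\Omega\to[0,1]$ be a candidate limit. For a function $R\ge0$ and a number $c>0$, consider the following conditions, all as $T\to\infty$:

- $(u_R)$: $\ \max_{n\le R(T)}\|\mathcal V[\varpi_T]-U\|_n\to0$;
- $(e_R)$: $\ \max_{n\le R(T)}\|\mathcal V[\pi_{1/T}]-U\|_n\to0$;
- $(p_c)$: $\ \max_{n\le T}\|\mathcal V[(\varrho_c)^T_{\rm shift}]-U\|_n\to0$.

For $R(T)=cT$ we write $(u_c)$ and $(e_c)$. These three conditions localize the conditions $(u)$, $(e)$, $(p)$ of [4].

For a weight $f$ and $t\ge0$, define the asymptotic error of the continuation value by
$$E(t,f)=\limsup_{\lambda\to+0}\big\|\mathcal V[f^\lambda(n+\cdot)]-\bar f(t)\,U\big\|_n,\qquad n=\lfloor t/\lambda\rfloor. \tag{5}$$
For a density $\mu$, the equality $E(0,\mu)=0$ means that $\mathcal V[\mu^\lambda]\to U$ uniformly on $\Omega_0$.

**Theorem 1.** *For a nondecreasing function $R\ge0$, the following are equivalent:*

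1. *$R(T)/T\to\infty$ as $T\to\infty$;*
2. *for every game and every $U$, condition $(u_R)$ implies $E(0,\pi_1)=0$;*
3. *for every game and every $U$, condition $(e_R)$ implies $E(0,\varpi_1)=0$.*

*When they hold, each of $(u_R)$ and $(e_R)$ implies $E(t,\mu)=0$ for all $t\ge0$ and all densities $\mu$.*

To measure the failure for linear $R$, let $G(H,\mu)$ be the supremum of $E(0,\mu)$ over all games and all $U$ satisfying a condition $H$. Put
$$\mathfrak D_c=\{\text{densities }\nu:\ t\nu(t)\le c\bar\nu(t)\text{ a.e.}\},\qquad \Delta_c(\mu)=\inf_{\nu\in\mathfrak D_c}\tfrac12\|\mu-\nu\|_{L^1}.$$

**Theorem 2.** *Let $c>0$.*

*(a) For every density $\mu$,*
$$G(p_c,\mu)=\Delta_c(\mu),\qquad G(u_c,\mu)\le\Delta_c(\mu),\qquad G(e_c,\mu)\le\Delta_c(\mu).$$
*Moreover, if $\sigma$ is the positive root of $\sigma=(c+1)\ln(1+\sigma/c)$, then*
$$\Delta_c(\varpi_1)=\frac{c^c}{(1+c)^{1+c}},\qquad \Delta_c(\pi_1)=\frac\sigma c\,e^{-c-\sigma}. \tag{6}$$

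*(b) The gap $G(u_c,\pi_1)$ is positive. For $c\ge15$ it equals $\Delta_c(\pi_1)$, and it is asymptotic to $2e^{-c-2}/c$ as $c\to\infty$.*

*(c) The gap $G(e_c,\varpi_1)$ is positive, and it is asymptotic to $1/(ec)$ as $c\to\infty$.*

*The lower bounds in (a) and (c) hold already for deterministic one-player problems.*

We turn to arbitrary pairs of densities. Say that the values for $\varrho$ *converge along the play* to $U$ if $E(t,\varrho)=0$ for all $t\ge0$. The *generalized failure rate* of $\varrho$ is
$$h_\varrho(t)=t\varrho(t)/\bar\varrho(t),$$
defined where $\bar\varrho>0$. Denote its essential range by $\operatorname{sp}\varrho$. This is a nonempty closed subset of $\mathbb R_+$.

**Theorem 3.** *For any densities $\varrho$ and $\mu$, the following are equivalent:*

1. *$\operatorname{sp}\mu\subset\operatorname{sp}\varrho$;*
2. *for every game and every $U$, convergence along the play to $U$ for $\varrho$ implies the same for $\mu$;*
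3. *for every game and every $U$, convergence along the play to $U$ for $\varrho$ implies $E(0,\mu)=0$.*

*If 1 fails, then 3 fails in a differential game on $[0,1]^2$ with compact control sets and with polynomial dynamics and running cost. As in [4], the Isaacs condition is not imposed.*

## 3. Tauberian theorems for particular game statements

### 3.1. Differential games

Consider a game $\dot x=F(x,a,b)$ in $\mathbb R^d$ as in [4, §3.2]. The control sets are compact, $F$ and $g$ are continuous and uniformly Lipschitz in $x$, and the value is defined through quasi-strategies.

**Corollary 1.** *Suppose that $|F|\le1$ and that*
$$\sup_{|x-x_0|\le cT}|\mathcal V[\varpi_T](x)-U(x)|\to0\qquad(T\to\infty).$$
*Then $\limsup_{\lambda\to+0}|\mathcal V[\mu^\lambda](x_0)-U(x_0)|\le\Delta_c(\mu)$ for every density $\mu$.*

*Proof.* Lemma 1 below gives (2). The closed balls of radius $n$ about $x_0$ satisfy (3). Apply Theorem 2(a). $\square$

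### 3.2. One player

With a single maximizer, $f\mapsto\mathcal V[f]$ is subadditive, and with a single minimizer it is superadditive. The next result shows that Theorem 2(b) requires two players.

**Corollary 2.** *If $f\mapsto\mathcal V[f]$ is subadditive or superadditive, then $(u_c)$ for a single $c>0$ implies $E(0,\pi_1)=0$.*

*Proof.* Replacing $g$, $U$, $\mathbb V[J]$ by $1-g$, $1-U$, $-\mathbb V[-J]$ if necessary, assume subadditivity. Put $W_\lambda(f)=\mathcal V[f^\lambda]-\bar f(0)U$.

As in [7], a nonincreasing weight $f$ is an $L^1$ limit of nonnegative combinations of uniform densities. So $(u_c)$ and (1) give $\limsup_\lambda\sup_{\Omega_0}W_\lambda(f)\le0$. This applies to $\pi_1$. It also applies to $\varrho_c-\varepsilon\pi_1$, which is a nonincreasing weight for small $\varepsilon>0$. Finally,
$$\varepsilon W_\lambda(\pi_1)\ge W_\lambda(\varrho_c)-W_\lambda(\varrho_c-\varepsilon\pi_1),$$
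and $\|W_\lambda(\varrho_c)\|_0\to0$ by Theorem 2(a), because $\varrho_c\in\mathfrak D_c$. $\square$

## 4. Discussion of the conditions

All the positive statements rest on the following proposition, proved in Section 6.

**Proposition 1.** *Let $\varrho$ be a density with $\bar\varrho>0$ on $[0,t_0)$, where $0<t_0\le\infty$. Let $\Sigma$ be the essential range of $h_\varrho$ on $(0,t_0)$. If $E(t,\varrho)=0$ for all $t\in[0,t_0)$, then $E(t,\mu)=0$ for all $t\ge0$ and every density $\mu$ with $\operatorname{sp}\mu\subset\Sigma$.*

When $\Omega_n=\Omega$, the conditions $(u_R)$ and $(e_R)$ do not depend on $R$. Theorem 1 then contains the equivalence of $(u)$, $(e)$ and $(c)$ in [4, Theorems 1 and 2], with no regularity assumption on $\mu$.

The condition $(\exists)$ of [4, Theorem 6] asks for convergence of continuation values only up to some quantile of order $r_0\in(0,1)$. After localization no such $r_0$ suffices. Indeed, $(u_c)$ controls the continuation values of $\varpi_1$ up to the quantile of order $c/(1+c)$, and yet the gap in Theorem 2(b) is positive.

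The uniform, exponential, gamma and lognormal densities all have $\operatorname{sp}=\mathbb R_+$. By Theorem 3, convergence along the play for any one of them gives it for every density. The power densities have $\operatorname{sp}\varrho_c=[0,c]$ and form a strict hierarchy. Heavy tails are not the only obstruction: the density $\frac13 1_{[0,1]}+\frac23 1_{(1,2]}$ has $\operatorname{sp}=[0,\frac12]\cup[1,\infty)$.

All our examples satisfy (2) at every real time, so they belong to the class of [4, Theorem 1]. We do not claim that the constants of Theorem 2 are sharp within the smaller class of Lipschitz differential games. Nor do we determine the exact value of $G(e_c,\varpi_1)$, or of $G(u_c,\pi_1)$ for $c<15$.

## 5. Proof of Theorems 1, 2 and 3

### 5.1. Upper bounds

Let $n=\lfloor t/\lambda\rfloor$ and $\lambda<1$.

- For $t<c/(1+c)$, the normalized shift of $(\varpi_1)^\lambda$ by $n$ is $\varpi_T$, where $T=1/\lambda-n$ and $n\le cT$.
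- For $t<c$, the normalized shift of $(\pi_1)^\lambda$ by $n$ is $\pi_\lambda$, and $n\le c/\lambda$.
- For every $t$, the normalized shift of $(\varrho_c)^\lambda$ by $n$ is $(\varrho_c)^T_{\rm shift}$, where $T=n+1/\lambda-1\ge n$.

Thus $(u_c)$, $(e_c)$ and $(p_c)$ give the hypothesis of Proposition 1 with $(\varrho,t_0)$ equal to $(\varpi_1,c/(1+c))$, $(\pi_1,c)$ and $(\varrho_c,\infty)$, respectively. In each case $\Sigma=[0,c]$. Hence $E(0,\nu)=0$ for all $\nu\in\mathfrak D_c$, and (1) yields $E(0,\mu)\le\Delta_c(\mu)$.

If $R(T)/T\to\infty$, then $(u_R)$ implies every $(u_c)$, and $(e_R)$ implies every $(e_c)$. Proposition 1 then applies with $\Sigma=\mathbb R_+$. This proves $1\Rightarrow2$, $1\Rightarrow3$ and the last assertion of Theorem 1.

### 5.2. Proof of (6)

Let $0<s<m$ and $k=(s/m)^c$. Let $\varphi$ equal $k$ on $[0,s]$, $0$ on $(s,m]$, and $1$ afterwards. For $\nu\in\mathfrak D_c$ the function $t^c\bar\nu(t)$ is nondecreasing, so
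$$\int\varphi\nu=k-k\bar\nu(s)+\bar\nu(m)\ge k.$$
Since $\frac12\|\mu-\nu\|_{L^1}\ge\int\varphi(\nu-\mu)$, we obtain
$$\Delta_c(\mu)\ge(s/m)^c\bar\mu(s)-\bar\mu(m). \tag{7}$$

For $\mu=\varpi_1$ or $\mu=\pi_1$, the function $h_\mu$ is increasing. Choose $s$ with $h_\mu(s)=c$. Let $\nu=\mu$ on $[0,s]$ and $\nu(t)=\mu(s)(s/t)^{c+1}$ for $t>s$. Then $\nu\in\mathfrak D_c$, and $\bar\nu(t)=(s/t)^c\bar\mu(s)$ for $t\ge s$. If $\nu\le\mu$ on $[s,m]$ and $\nu\ge\mu$ afterwards, then $\frac12\|\mu-\nu\|_{L^1}=\bar\nu(m)-\bar\mu(m)$, so (7) is an equality.

For $\varpi_1$ this holds with $s=c/(1+c)$ and $m=1$, which gives the first formula.

For $\pi_1$ we have $s=c$, and $\ln(\nu/\mu)$ at the point $c+v$ equals
$$L(v)=v-(c+1)\ln(1+v/c).$$
The function $L$ is strictly convex, with $L(0)=0$, $L'(0)<0$ and $L(\infty)=\infty$. It therefore has a unique positive root $\sigma$, and we take $m=c+\sigma$. Then $\bar\nu(m)=m\nu(m)/c=me^{-m}/c$, which gives the second formula.

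As $c\to\infty$ we have $cL(v)\to v^2/2-v$, so $\sigma\to2$. Consequently
$$\Delta_c(\pi_1)\sim2e^{-c-2}/c,\qquad\Delta_c(\varpi_1)\sim1/(ec). \tag{8}$$
For $c\ge1$, the inequality $\ln(1+y)\le y/\sqrt{1+y}$ ($y\ge0$) gives $L(3)\ge0$, so $\sigma\le3$.

### 5.3. Games defined by controls

Let $\mathcal A$ and $\mathcal B$ be sets of controls on $(0,\infty)$, for the maximizer and the minimizer, closed under shifts and concatenation. Suppose that each triple $(\omega,a,b)$ generates a process $z=z[\omega,a,b]$ starting at $\omega$. Suppose also that $z|_{[0,T]}$ depends only on $\omega$ and the controls on $(0,T]$, and that
$$z(T+\cdot)=z[z(T),a(T+\cdot),b(T+\cdot)].$$
Put
$$\mathbb V[J](\omega)=\inf_\beta\sup_{a\in\mathcal A}J(z[\omega,a,\beta(a)]),$$
where $\beta$ ranges over the quasi-strategies, that is, the nonanticipating maps $\mathcal A\to\mathcal B$. If $g$ depends on the controls, we store their current values as extra state coordinates, as in [4].

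**Lemma 1.** *This is a game map, and (2) holds at every real time $T>0$. The sets of states reachable from a given state satisfy (3).*

*Proof.* The argument is standard [2]. The properties of a game map are immediate, and (3) follows by concatenation. Let $W$ be the right-hand side of (2) at time $T$.

Follow an $\varepsilon$-optimal quasi-strategy for $W$ until $T$, and then one for $\mathcal V[f(T+\cdot)](z(T))$. This gives $\mathcal V[f]\le W+2\varepsilon$.

Conversely, given $\beta$, choose $a$ that earns at least $W-\varepsilon$ against $\beta$ in the payoff defining $W$. With $a|_{(0,T]}$ fixed, $\beta$ induces a quasi-strategy after $T$. Some continuation of $a$ earns at least $\mathcal V[f(T+\cdot)](z(T))-\varepsilon$ against it. Hence $\mathcal V[f]\ge W-2\varepsilon$. $\square$

The same proof applies to $\mathbb V[J](\omega)=\inf\{J(z):z(0)=\omega\}$ when $\mathbb K$ itself is closed under shifts and concatenation.

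The next three examples have a clock $\tau$ with $\tau(0)=1$ and $\dot\tau=1$, so that $\tau=n+1$ on $\Omega_n$. By (1) and the continuity of translation in $L^1$, we may replace $f^\lambda(n+\cdot)$ in (5) by $f^\lambda(n+1+\cdot)$. In the variable $r=\lambda\tau$, the payoff then becomes
$$\int_{r_0}^\infty f(r)\,g\,dr,\qquad r_0=\lambda(n+1). \tag{9}$$

### 5.4. Proof of Theorem 3

Proposition 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is trivial. Suppose that 1 fails.

Let $\Theta$ be the closure of $\{h/(1+h):h\in\operatorname{sp}\varrho\}$. The maximizer chooses $a\in\Theta$ and the minimizer chooses $b\in[-1,1]$ in the game
$$\dot\xi=-\xi^2,\qquad\dot y=a\,b\,\xi\,y(1-y),\qquad g=y-(1-a)\,b\,y(1-y).$$
The square $[0,1]^2$ is invariant and $g\in[0,1]$ on it. Start at $(\xi,y)=(1,\frac12)$, so that $\xi=1/\tau$, and put $U=y$. Integration by parts turns (9) into
$$\bar f(r_0)\,y(r_0)+\int_{r_0}^\infty b\,y(1-y)\,K_f(r,a)\,dr,\qquad K_f(r,a)=\frac{a\bar f(r)}r-(1-a)f(r),$$
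where the integral may be improper.

Take $f=\varrho$. The maximizer makes $K_\varrho$ vanish almost everywhere by playing $a=h_\varrho/(1+h_\varrho)$ while $\bar\varrho>0$. The minimizer can play $b=0$. So the value is $\bar\varrho(r_0)U$, and $E(t,\varrho)=0$ for all $t$.

Now take $f=\mu$. We have $h_\mu\notin\operatorname{sp}\varrho$ on a set of positive measure, and on this set
$$k(r):=\min_{a\in\Theta}|K_\mu(r,a)|>0.$$
Choose $0<s<t$ with $\int_s^tk>0$. Let the minimizer play $b=-\operatorname{sign}K_\mu(r,a)$ for $r\in[s,t]$, and $b=0$ otherwise. The function $\ln\frac y{1-y}$ starts at $0$ and changes by at most $\ln(t/s)$. Hence $y(1-y)\ge st/(s+t)^2$, and
$$E(0,\mu)\ge\frac{st}{(s+t)^2}\int_s^tk(r)\,dr>0.\qquad\square$$

### 5.5. The lower bound in Theorem 2(a)

A single minimizer carries a debt $x\in[0,1]$. He may defer a fraction $b\in[0,1]$ of his payment, at an interest rate that falls with time. While $x<1$,
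$$g=(1-b)x,\qquad\dot x=\frac c\tau\,(x-g). \tag{10}$$
At $x=1$ we set $g=1$ and $\dot x=0$. Put $U=x$.

From a state $(\tau_0,x_0)$, the payoff for a density $f$ is
$$x_0+\int_0^\infty(x-g)\Big(\frac{c\bar f(t)}{\tau_0+t}-f(t)\Big)dt.$$
For $f=(\varrho_c)^T_{\rm shift}$ we have $f/\bar f=c/(1+T+t)$. So the integrand is nonnegative when $\tau_0\le1+T$, and it vanishes for $b=0$. Thus $(p_c)$ holds with zero error.

Let $\Delta=\Delta_c(\mu)>0$. By the Hahn–Banach theorem, the convex set $\mathfrak D_c$ can be separated from the open $L^1$ ball of radius $2\Delta$ about $\mu$. This gives a Borel function $\psi$ with $|\psi|\le1$ and $\int\psi(\nu-\mu)\ge2\Delta$ for all $\nu\in\mathfrak D_c$. Put
$$\varphi=\frac{1+\psi}2,\qquad x_0=\inf_{\nu\in\mathfrak D_c}\int\varphi\nu\ \ge\ \int\varphi\mu+\Delta.$$
Take $(1,x_0)$ as the initial state. In the variable $r$, solve
$$x'=\frac cr\,(x-\varphi)^+,\qquad x(\lambda)=x_0.$$

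We claim that $x\le1$ throughout. Suppose $x(r_1)>1$. Let $q(r)=c/r$ where $r>\lambda$ and $x(r)>\varphi(r)$, and let $q=0$ elsewhere. Since $x$ is nondecreasing, $q=c/r$ on $[r_1,\infty)$. Therefore $\nu(r)=q(r)\exp(-\int_0^rq)$ is a density in $\mathfrak D_c$. For $r>\lambda$ we have $(\bar\nu x)'=-\nu\varphi$ almost everywhere, so
$$x_0=\int_\lambda^{r_1}\nu\varphi+\bar\nu(r_1)x(r_1)>\int_0^\infty\nu\varphi.$$
This contradicts the definition of $x_0$.

The control $b=(1-\varphi/x)^+$ therefore generates this trajectory, with $g=\min(x,\varphi)$ almost everywhere. (If $x$ reaches $1$, the claim forces $\varphi=1$ almost everywhere afterwards.) The payoff (9) is at most $\int\varphi\mu\le x_0-\Delta$, so $E(0,\mu)\ge\Delta$. Together with §§5.1–5.2, this proves (a). $\square$

### 5.6. Proof of Theorem 2(b)

Condition $(u_c)$ becomes stronger as $c$ grows. In view of §5.1 and (8), it suffices to construct, for $c\ge15$, a game satisfying $(u_c)$ with $E(0,\pi_1)\ge\Delta_c(\pi_1)$.

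**The game.** We add a maximizer who can freeze the payment. The state is $(\tau,x,w)$ with $0\le x\le w\le1$, and $U=x$. The maximizer's control $a$ takes values in $\{0,1\}$, is left-continuous, and has finitely many jumps on bounded intervals.

- While $a=0$, we set $w=x$, and $x$ and $g$ follow the rules of §5.5.
- While $a=1$ (a *freeze*), $w$ stays constant. As long as $x>0$, we have $g=w$ and $\frac d{d\tau}(\tau x)=-cw$. Once $x=0$, we have $\dot x=g=0$.

Thus a freeze begun at clock $\tau$ with $w=x>0$ clears the debt in time exactly $\tau/c$.

**Cesàro values.** We show that
$$\mathcal V[\varpi_T](\tau_0,x_0,w_0)=x_0\qquad\text{whenever }T>\tau_0/c. \tag{11}$$

Let $H=\tau_0+T-\tau$ be the remaining horizon. The maximizer plays $a=0$ until $H=\tau/c$, and then freezes. In the first phase,
$$\frac d{d\tau}\Big(\int_{\tau_0}^\tau g+Hx\Big)=(x-g)\Big(\frac{cH}\tau-1\Big)\ge0.$$
In the second phase he collects exactly $Hx$, evaluated at the switching time. His total is at least $Tx_0$.

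Conversely, let the minimizer play $b=0$. Let $s\ge0$ be the time at which the initial freeze, if there is one, ends or clears the debt. Let $x_1$ be the debt at that time. Then $(\tau_0+s)x_1=\tau_0x_0-cw_0s$, so $x_1\le x_0-cw_0s/\tau_0$. Afterwards $g\le x_1$. The total is therefore at most
$$w_0s+Tx_1\le Tx_0+w_0s\,(1-cT/\tau_0)\le Tx_0.$$

This proves (11). For $n\le cT$, formula (11) applies on $\Omega_n$ with the horizon $T+2/c$. Since $\|\varpi_T-\varpi_{T+2/c}\|_{L^1}\to0$, condition $(u_c)$ holds.

**Abel values.** Put
$$m=c+\sigma,\qquad\kappa=c/m,\qquad\delta=(1-\kappa)e^{-c},\qquad x_0=\kappa^c,$$
and start at $(1,x_0,x_0)$. The equation for $\sigma$ reads $e^{-m}=\kappa^{c+1}e^{-c}$, so $\delta x_0=\Delta_c(\pi_1)$. Since $\sigma\le3$ and $c\ge15$, we have $\kappa\ge5/6$.

Let $\lambda<c$. The dynamics keep their form in the variable $r=\lambda\tau$. The minimizer plays $b=1$ for $r\in(c,m]$ and $b=0$ otherwise. On $[c,m)$ we then have $x\le x_0(r/c)^c<1$, so $g=0$ on $(c,m)$ whenever $a=0$.

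Define the continuous function
$$P(r)=\begin{cases}e^{-r}-\delta,&r\le c,\\ \kappa e^{-c}(c/r)^c,&c\le r\le m,\\ e^{-r},&r\ge m.\end{cases}$$
We have $(c/r)^c\ge e^{c-r}$, and $-P'=cP/r\ge\kappa P$ on $(c,m)$. It follows that
$$P(r)\ge\kappa e^{-r},\qquad e^{-r}+P'(r)\le(1-\kappa^2)e^{-r}\quad\text{a.e.} \tag{12}$$

Consider
$$\Phi(r)=\int_\lambda^re^{-v}g\,dv+P(r)x(r).$$
This function is constant while $a=0$, and also once $x=0$. Consider a freeze that begins at $r_1$ and ends, or clears the debt, at $r_2=r_1+s$. Then $w=x(r_1)$, $s\le r_1/c$, and $x(r_2)=w\big(1-(c+1)s/r_2\big)$. Hence
$$\Phi(r_2)-\Phi(r_1)=w\Big[\int_{r_1}^{r_2}\big(e^{-r}+P'(r)\big)dr-\frac{(c+1)s}{r_2}P(r_2)\Big].$$

If $r_1\ge m$, the integral vanishes and the bracket is nonpositive. If $r_1<m$, then $s\le1/\kappa\le6/5$ and $(c+1)/r_2\ge\kappa$. On $[0,6/5]$ we have $e^s-1\le2s$. By (12), the bracket is at most
$$e^{-r_2}\big[(1-\kappa^2)(e^s-1)-\kappa^2s\big]\le e^{-r_2}s\,(2-3\kappa^2)\le0.$$

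So no freeze increases $\Phi$, and against every control of the maximizer
$$\int_\lambda^\infty e^{-r}g\,dr\le\Phi(\lambda)=(e^{-\lambda}-\delta)x_0.$$
Multiplying by $e^\lambda$ gives
$$\mathcal V[\pi_\lambda](1,x_0,x_0)\le x_0-\Delta_c(\pi_1). \tag{13}$$
This is the required lower bound on $E(0,\pi_1)$. $\square$

### 5.7. Proof of Theorem 2(c)

Fix $Q\ge c+2$ and put
$$s_1=c/Q,\qquad s_2=1-1/Q,\qquad\eta=e^{-Q(s_2-s_1)}=e^{c+1-Q}.$$
Define
$$X(r)=\begin{cases}e^{-1}-\eta,&0\le r\le s_1,\\ e^{-1},&s_1<r\le s_2,\\ e^{Q(r-1)},&s_2<r\le1,\\ 1,&r>1.\end{cases}$$
Let $Y=0$ on $(s_2,1]$ and $Y=X$ elsewhere.

As in the pointwise examples of [6, 8], the player begins by choosing a time scale. From the initial state $\omega_0$, a single minimizer picks $N>0$ and is at the state $(N,t/N)$ at time $t>0$. At $(N,r)$ we set $g=Y(r)$ and $U=X(r)$; the state $\omega_0$ corresponds to $r=0$. At any moment he may stop. Immediately afterwards he enters an absorbing state with $g=U=X(r)$. This set of processes is closed under shifts and concatenation.

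Start at $(N,r_0)$ with discount rate $\lambda$, and put $\ell=\lambda N$. By integration by parts, stopping at $r_1\in[r_0,\infty]$ gives the payoff
$$X(r_0)+e^{\ell r_0}\Big[\eta e^{-\ell s_1}1_{\{r_0\le s_1<r_1\}}+(Q-\ell)\int_{[r_0,r_1]\cap[s_2,1]}e^{-\ell r}X(r)\,dr\Big].$$
The bracket vanishes for $r_1=r_0$, and it is nonnegative if $\ell\le Q$. It is also nonnegative if $\ell>Q$ and $r_0\le s_1$. In that case the second term is nonzero only when $r_1>s_2$, and it is then at least $-e^{-\ell s_2}\ge-\eta e^{-\ell s_1}$. Consequently,
$$\mathcal V[\pi_\lambda]=U\quad\text{except possibly at states }(N,r)\text{ with }r>s_1\text{ and }\lambda N>Q. \tag{14}$$
Such a state is reached at time $Nr>c/\lambda$, so $(e_c)$ holds.

For the horizon $T$, choosing $N=T$ and never stopping costs at most $s_2/e$. Therefore
$$U(\omega_0)-\mathcal V[\varpi_T](\omega_0)\ge\frac1{eQ}-e^{c+1-Q}. \tag{15}$$
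The right-hand side is positive for large $Q$. For $c\ge1$ and $Q=c+2+2\ln c$ it equals $e^{-1}(Q^{-1}-c^{-2})$, which is asymptotic to $1/(ec)$. The matching upper bound follows from §5.1 and (8). $\square$

### 5.8. End of the proof of Theorem 1

Suppose that 1 fails. Then $R(T_k)\le CT_k$ for some $C>0$ and some sequence $1\le T_k\to\infty$.

**Assertion 3 fails.** Use the problem of §5.7 with $c=C$ and with $Q$ large enough to make (15) positive. Allow only the scales $N=QT_k$. Consider a state that is exceptional in (14) for $\lambda=1/T$. For the corresponding $k$ we have $T<T_k$, and the state is reached later than
$$Ns_1=CT_k\ge R(T_k)\ge R(T).$$
So $(e_R)$ holds, while (15) remains true for the horizons $QT_k$.

**Assertion 2 fails.** Use the game of §5.6 with $c\ge\max(15,6C+6)$, and put $\lambda_k=3/T_k$. Treat $b$ as $0$ unless $\lambda_k\tau\in(c,m]$ for some $k$. Treat $a$ as $0$ unless $\tau$ lies in one of the windows
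$$I_k=\{\tau:\lambda_k\tau\in(c/2,2m]\}.$$
Inequality (13) remains true for $\lambda=\lambda_k$, so $E(0,\pi_1)>0$.

If deferral is possible somewhere in an interval $[\tau,\tau(1+1/c)]$, then this whole interval lies in a window. Hence (11) remains true: in the second phase the maximizer either can freeze, or obtains the same amount with $a=0$.

Now consider a reachable state whose clock lies outside all windows, and let $T\le\tau/c$. Here $w=x$, and no deferral is possible within the horizon. The controls $a=0$ and $b=0$ show that $\mathcal V[\varpi_T]=x$.

Thus $\mathcal V[\varpi_T]\ne U$ at a reachable state is possible only if $\tau\in I_k$ for some $k$ and $T\le\tau/c$. In that case $T\le2mT_k/(3c)<T_k$, and the state is reached at time
$$\tau-1>cT_k/6-1\ge CT_k\ge R(T).$$
So $(u_R)$ holds. $\square$

## 6. Proof of Proposition 1

### Step 1. Properties of the error

From (1) and (5), for $A\ge0$ and $k>0$,
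$$|E(t,f_1)-E(t,f_2)|\le\int_t^\infty|f_1-f_2|,\qquad E(t,Af)=AE(t,f),\qquad E(t/k,f^k)=E(t,f). \tag{16}$$
In particular, $E(t,f)\le\bar f(t)$.

If $0\le s<t$, $f_1=f_2$ on $[s,t]$ and $\bar f_1(t)=\bar f_2(t)$, then
$$E(s,f_1)\le E(s,f_2)+E(t,f_2)+E(t,f_1). \tag{17}$$
Indeed, by (16) we may assume that $f_1=f_2$ on $[0,t]$. Apply (4) to the weights $f_i^\lambda(n+\cdot)$, with $n=\lfloor s/\lambda\rfloor$ and $n+k=\lfloor t/\lambda\rfloor$, and use the triangle inequality.

### Step 2. Neutral rates

Let $q\ge0$ be integrable on $[s,t]$. A weight $f$ *has rate $q$* on $[s,t]$ if $f=q\bar f$ almost everywhere there. Equivalently,
$$f(r)=\bar f(t)\,q(r)\exp\int_r^tq\qquad\text{for a.e. }r\in[s,t]. \tag{18}$$
Call $q$ *neutral* on $[s,t]$ if $E(s,f)\le E(t,f)$ for every such $f$. Neutral rates have four properties.

1. A rate that is neutral on two adjacent intervals is neutral on their union.
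2. If $q$ is neutral on $[s,t]$, then $kq(k\,\cdot)$ is neutral on $[s/k,t/k]$. This follows from (16).
3. An $L^1[s,t]$ limit $q$ of neutral rates $q_j$ is neutral. Given $f$ with rate $q$, define $f_j$ on $[s,t]$ by (18) with $q_j$ in place of $q$, and put $f_j=f$ elsewhere. Then $E(s,f_j)\le E(t,f_j)=E(t,f)$ and $f_j\to f$ in $L^1$. Now use (16).
4. The rate $\varrho/\bar\varrho$ is neutral on every $[s,t]\subset[0,t_0)$. A weight $f$ with this rate agrees on $[s,t]$ with $f_2=\big(\bar f(t)/\bar\varrho(t)\big)\varrho$ and has the same tail at $t$. Since $E(s,f_2)=E(t,f_2)=0$, inequality (17) gives the claim.

### Step 3. Positive times

Fix $0<s<t$. Let $r_0\in(0,t_0)$ be a Lebesgue point of $h_\varrho$, and put $h=h_\varrho(r_0)$.

For a large integer $j$, put $\theta=(t/s)^{1/j}$ and divide $[s,t]$ into the $j$ intervals $[s\theta^i,s\theta^{i+1}]$. On each of them place a rescaled copy of the rate $\varrho/\bar\varrho=h_\varrho(r)/r$ taken from $[r_0,\theta r_0]$. By properties 1, 2 and 4, the resulting rate is neutral on $[s,t]$. Its $L^1$ distance from the rate $h/r$ is
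$$j\int_{r_0}^{\theta r_0}|h_\varrho(r)-h|\,\frac{dr}r=j\cdot o(\theta-1)\to0\qquad(j\to\infty).$$
So $h/r$ is neutral. Every point of $\Sigma$ is a limit of values of $h_\varrho$ at Lebesgue points. By property 3, the rate $h/r$ is therefore neutral for every $h\in\Sigma$, on every compact interval in $(0,\infty)$.

An integrable function with values in the closed set $\Sigma$ is an $L^1$ limit of step functions with values in $\Sigma$. To see this, take any approximating step function and move each of its values to a nearest point of $\Sigma$; the error at most doubles.

Now let $\operatorname{sp}\mu\subset\Sigma$ and $\bar\mu(t)>0$. On $[s,t]$ the function $h_\mu$ is integrable and lies in $\Sigma$ almost everywhere. By properties 1 and 3, the rate $\mu/\bar\mu=h_\mu(r)/r$ is neutral there. Hence
$$E(s,\mu)\le E(t,\mu)\le\bar\mu(t).$$
Letting $\bar\mu(t)$ decrease to $0$ gives $E(s,\mu)=0$ whenever $s>0$ and $\bar\mu(s)>0$. When $\bar\mu(s)=0$, the same equality follows from (16).

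### Step 4. The initial time

Fix $s>0$ and rescale the rate $\varrho/\bar\varrho$ from $[0,\varepsilon]$ onto $[0,s]$. The result is neutral and has $L^1$ norm $-\ln\bar\varrho(\varepsilon)$, which tends to $0$ with $\varepsilon$. So the zero rate is neutral on $[0,s]$.

The weight $\mu1_{[s,\infty)}$ has rate zero there. By (16) and Step 3,
$$E(0,\mu)\le\int_0^s\mu+E\big(0,\mu1_{[s,\infty)}\big)\le\int_0^s\mu+E(s,\mu)=\int_0^s\mu.$$
Letting $s\to0$ gives $E(0,\mu)=0$. $\square$
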